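\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\usepackage{framed}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\compl}[1]{\overline{#1}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\lind}{lind}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{construction}{Construction}

\title{An Exponential Gap between Nonlinear and Additive Index Codes for Fixed Message Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{EJ-Linear}, graph homomorphisms are used to bound the length of a scalar linear index code from below by the logarithm of the clique cover number. The same type of bound holds for nonlinear codes, so nonlinearity can save at most an exponential amount. It is known from \cite{LS} that linear codes can be far from optimal, but the better codes found there are again linear over other fields, or mixtures of such codes.

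In this paper we compare general index codes with all \emph{additive} codes, in which the broadcast is a sum, in any abelian group, of arbitrary functions of the individual messages. This class contains the linear codes over all fields, rings and modules, and their mixtures. For every $k\ge3$ we give an explicit undirected graph that has a zero-error code of $k$ bits for one-bit messages, while every additive code needs more than $2^{k/2-2}$ bits. Since $2^k-1$ linear transmissions always suffice, this is best possible up to the constant in the exponent.

Over a large alphabet of size $q$, we give graphs on which three nonlinear transmissions suffice and additive codes need $q^{1/2-o(1)}$. Two transmissions can never give such a gain. If a fixed positive error probability is allowed for uniform one-bit messages, two nonlinear bits can replace arbitrarily many linear transmissions. The graphs have size at least exponential in the lower bounds, and the gaps concern a fixed message size, not the limiting broadcast rate.
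\end{abstract}

\section{Introduction}\label{sec:intro}
In the \emph{index coding} problem of Birk and Kol \cite{BK}, a transmitter broadcasts to several receivers, each of which wants one message and already holds some of the others. Most known methods for this problem are linear, and the shortest scalar linear code is given by the minrank of the side information graph \cite{BBJK}. A basic question is how much is lost by restricting attention to such codes.

Ebrahimi and Jafari Siavoshani \cite{EJ-ITW,EJ-Linear} approach index coding through graph homomorphisms. They describe the scalar linear codes of a given length by homomorphisms to one digraph, and they obtain lower bounds from graph parameters that increase under homomorphisms. One of these bounds, which goes back to \cite{LangSpr}, is in terms of the chromatic number $\chi(\compl G)$. It extends easily to nonlinear codes, and for one-bit messages it gives
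\begin{equation}\label{eq:chain}
\log_2\big(\chi(\compl G)+1\big)\le \ind_{\F_2}(G)\le \lind_2(G)\le \chi(\compl G),
\end{equation}
where $\ind$ and $\lind$ are the optimal general and linear lengths. The two ends of \eqref{eq:chain} are exponentially far apart. We ask whether an exponential gap can occur in the middle, even when the linear code may use any algebraic structure.

Several separations are known. Lubetzky and Stav \cite{LS} found $n$-vertex graphs with codes of length $n^{o(1)}$ on which binary linear codes need length $n^{1-o(1)}$, and others on which linear codes over every field need length $n^{1/2-o(1)}$. Their short codes are linear over a different field, or use different fields on different parts of the graph. Alon et al.\ \cite{AHLSW} pointed out this limitation and obtained gains of another kind by coding jointly over many disjoint copies of an instance. The insufficiency of linear network codes \cite{DFZ} was carried over to index coding in \cite{ESG}, and a polynomial separation from vector linear codes was proved in \cite{BKL-Lex}. To our knowledge, no separation from all additive codes that is exponential in the code length was known.

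We prove such a separation. Our results are the following.
\begin{itemize}
\item For one-bit messages and every $k\ge3$, there is an explicit undirected graph with a zero-error code of $k$ bits on which all additive codes need more than $2^{k/2-2}$ bits (Theorem~\ref{thm:binary}). On these graphs the first and the last inequality in \eqref{eq:chain} are both tight up to constant factors.
\item For every fixed real $k>2$ and all large alphabet sizes $q$, there is an undirected graph with a zero-error code of rate at most $k$ over that alphabet, on which additive codes need $q^{k/2-1-o(1)}$ symbols (Theorem~\ref{thm:large}). The threshold $2$ cannot be lowered (Lemma~\ref{lem:two}).
\item For uniform one-bit messages and any fixed positive error probability, there are graphs on which two bits suffice and linear codes are arbitrarily long (Theorem~\ref{thm:error}).
\end{itemize}
The lower bounds also hold for encoders that are homomorphisms of finite groups, abelian or not.

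The binary code is short to describe. The transmitter computes a long linear sketch of the messages. It sends the parity of the messages and a first-order Reed--Muller codeword close to the sketch. The graph is designed so that two message vectors of equal parity that some receiver must distinguish have nearly complementary sketches, no matter how many messages that receiver is missing. The lower bound comes from a homomorphism of a Borsuk graph into the complement of the graph.

The ingredients have the following origins. Hamming balls as sets that avoid nearly complementary pairs appear in the work of K\v{r}\'{\i}\v{z} \cite{Kriz} and Ruzsa \cite{Ruzsa}. Alon et al.\ \cite{AHLSW} applied them to a linear sketch of the messages, in a model where several receivers may want the same message, to separate the cost of one instance from its average cost over many copies. Hadamard matrices were used to colour generalized Kneser graphs in \cite{BCK}. Topological lower bounds on minrank are due to Haviv \cite{Haviv} and to Alishahi and Meunier \cite{AM}. Our Lemma~\ref{lem:chain} adapts the labelling argument of \cite{AM} from matroids to general chains of sets. The new steps are a single-unicast undirected instance to which both the coding and the topological arguments apply, the fixed-length codes for one copy of it, and the extension of the lower bound to all additive codes.

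The results have two limitations. First, the graphs are large. In terms of the number $n$ of vertices, Theorem~\ref{thm:binary} compares $O(\log\log n)$ with $\Omega(\log n/\log\log n)$, so it does not improve the dependence on $n$ in \cite{LS,BKL-Lex}. Second, the message size is fixed. For very long messages, vector linear codes perform well on the same graphs (Lemma~\ref{lem:basic}).

Section~\ref{sec:problem} fixes the notation and the classes of codes, and proves \eqref{eq:chain}. Section~\ref{sec:graphs} defines the graphs. Section~\ref{sec:main} contains the main results with their proofs, and Section~\ref{sec:concl} concludes.

\section{Notation and Problem Statement}\label{sec:problem}

\subsection{Notation and Preliminaries}
We write $[m:n]=\{m,\ldots,n\}$. Side information graphs are finite and have no loops. The complement of a digraph $G$ is $\compl G$, and $\chi$ denotes the chromatic number. An undirected graph is regarded as a symmetric digraph. A \emph{homomorphism} between digraphs is a map of the vertices that sends edges to edges.

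The unit sphere of $\R^{r+1}$ is $\Sph^r$, and $\|\cdot\|$ is the Euclidean norm. We use the Borsuk--Ulam theorem in the following form (see \cite{Mat}). If $\psi:\Sph^r\to\R^m$ is continuous, nowhere zero, and satisfies $\psi(-a)=-\psi(a)$, then $m\ge r+1$.

\subsection{Problem Statement}
Each vertex $u$ of a digraph $G(V,E)$ stands for a message $x_u\in\set X_u$ and for the receiver that wants it. Every alphabet has at least two elements, two of which are named $0$ and $1$. Receiver $u$ knows $x_w$ when $(u,w)\in E$. We write $N(u)$ for the set of out-neighbours of $u$ in $\compl G$, that is, the other messages that $u$ does \emph{not} know. The message vector with $1$ at $u$ and $0$ elsewhere is $e_u$.

\begin{definition}[Valid Index Code]
Two message vectors $x,x'$ are \emph{confusable at $u$} if $x_u\ne x'_u$ and they agree outside $\{u\}\cup N(u)$. A map $\Phi$ on $\prod_u\set X_u$ is a \emph{valid code} if $\Phi(x)\ne\Phi(x')$ whenever $x,x'$ are confusable at some vertex. Its \emph{size} $|\Phi|$ is the number of values that it takes, and its \emph{length in bits} is $\log_2|\Phi|$.
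\end{definition}

Validity says exactly that every receiver can always recover its message from $\Phi(x)$ and its side information. When all messages lie in one finite alphabet $\set X$, the \emph{rate} of $\Phi$ is $\log|\Phi|/\log|\set X|$, and $\ind_{\set X}(G)$ is the least rate of a valid code.

\begin{definition}
We consider three classes of codes.\\
(i) A code is \emph{$(t,k)$-linear} over a field $\F$ if every $\set X_u$ is $\F^t$ and $\Phi$ is a linear map to $\F^k$. It is \emph{scalar} if $t=1$. The least $k$ of a valid scalar linear code over $\F_q$ is $\lind_q(G)$.\\
(ii) A code is \emph{homomorphic} if every $\set X_u$ is a finite group, whose identity is named $0$, and $\Phi$ is a group homomorphism. The groups need not be abelian or equal to each other.\\
(iii) A code is \emph{additive} if
\[
\Phi(x)=\sum_{u\in V}f_u(x_u)
\]
for an abelian group $A$, finite or infinite, and arbitrary maps $f_u:\set X_u\to A$.
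\end{definition}

No restriction is placed on the decoders. Linear codes over any ring or module are additive. A code remains additive if each message is first re-encoded separately in an arbitrary way, and several additive codes sent side by side form an additive code. In particular, the codes of \cite{LS} mentioned above are additive, and so are weighted sums of the messages over the integers.

\subsection{Index Coding via Graph Homomorphism}
A homomorphism from $\compl G$ to $\compl H$ turns codes for $H$ into codes for $G$ \cite{EJ-ITW}. Moreover, $\lind_q(G)\le k$ holds exactly when $\compl G$ has a homomorphism to a certain digraph $\compl{H_k^q}$. By colouring this digraph, \cite[Theorem~3]{EJ-Linear} shows that $\lind_q(G)\ge\log_q((q-1)\chi(\compl G)+1)$. The following simple version for general codes gives \eqref{eq:chain} and limits every possible separation.

\begin{theorem}\label{thm:chrom}
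If a digraph $G$ has a valid code of size $K$, then
\[
\lind_q(G)\le\chi(\compl G)\le K-1
\]
for every prime power $q$.
\end{theorem}
\begin{proof}
Give $u$ the colour $\Phi(e_u)$. The vector $e_u$ is confusable at $u$ with the zero vector and with $e_w$ for every $w\in N(u)$. So this is a proper colouring of $\compl G$ that does not use the value $\Phi(0)$. Sending the sum of each colour class is a valid linear code over any field.
\end{proof}

\section{The Side Information Graphs}\label{sec:graphs}
All of our examples come from one family with two parameters.

\begin{framed}
\begin{construction}[Graph $B_{r,d}$]
Let $1\le r<d$ be integers. Let $\set P$ be the set of words $v\in\F_2^d$ with $v_j\ne v_{j+1}$ for at most $r$ indices $j$. The vertices of $B_{r,d}$ are the triples $(v,T,i)$ with
\[
v\in\set P,\quad T\subseteq[1:d],\quad |T|\le r,\quad i\in[1:2^{r+4}].
\]
Two vertices $(v,T,i)$ and $(v',T',i')$ \emph{conflict} if
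\begin{equation}\label{eq:conflict}
\{j: v_j=v'_j\}\subseteq T\cap T'.
\end{equation}
The edges of $\compl{B_{r,d}}$ are the conflicting pairs. Thus each receiver knows all other messages except those of the vertices that conflict with it.
\end{construction}
\end{framed}

Condition \eqref{eq:conflict} is symmetric, so $B_{r,d}$ is undirected. We write $v(u)$ and $T(u)$ for the first two entries of a vertex $u$. Vertices that differ only in the third entry are \emph{twins}, and the $2^{r+4}$ vertices with given $v$ and $T$ form a \emph{twin class}. Since $r<d$, no vertex conflicts with itself or with a twin. Twins have the same set $N(u)$, and this set is a union of twin classes. The third entry is needed only for the lower bound on additive codes.

\section{Main Results}\label{sec:main}
We first establish some properties of $B_{r,d}$. We then prove lower bounds for the three classes of codes, construct nonlinear codes, and compare the two.

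\subsection{Properties of the Graph $B_{r,d}$}

\begin{lemma}\label{lem:basic}
The graph $B_{r,d}$ has at most $2^{r+5}(d+1)^{2r}$ vertices, and $\chi(\compl{B_{r,d}})\le2r+2$. It has a valid $(d-r,2d)$-linear code over every field.
\end{lemma}
\begin{proof}
There are at most $(d+1)^r$ choices for $T$. A word of $\set P$ is determined by its first bit and the positions where it changes, so $|\set P|\le2(d+1)^r$.

For $j\in[1:d]$ and $b\in\F_2$, let $I_{j,b}$ be the set of vertices $u$ with $j\notin T(u)$ and $v(u)_j=b$. By \eqref{eq:conflict}, no two of them conflict. The $2r+2$ sets with $j\le r+1$ cover all vertices, which bounds the chromatic number. Finally, each vertex lies in at least $d-r$ of the $2d$ sets. Assign the $d-r$ symbols of its message to distinct sets containing it, and send for each set the sum of the symbols assigned to it.
\end{proof}

The \emph{Borsuk graph} on $\Sph^r$ with parameter $\epsilon$ joins $a$ and $b$ when $\|a+b\|<\epsilon$. The next lemma gives a homomorphism from this graph to $\compl{B_{r,d}}$. As in the usual proof of Gale's lemma \cite{Mat}, it uses the moment curve.

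\begin{lemma}\label{lem:borsuk}
There are $\epsilon>0$ and a map $\phi:\Sph^r\to V(B_{r,d})$ such that $\phi(a)$ and $\phi(b)$ conflict whenever $\|a+b\|<\epsilon$.
\end{lemma}
\begin{proof}
For $a\in\R^{r+1}$ let $p_a(y)=a_0+a_1y+\cdots+a_ry^r$. If $a\ne0$, this polynomial has at most $r$ roots. Hence the $(r+1)$st smallest of the numbers $|p_a(1)|,\ldots,|p_a(d)|$ is a positive continuous function of $a\in\Sph^r$. Let $\gamma>0$ be its minimum.

For $a\in\Sph^r$ put
\[
T_a=\{j\in[1:d]: |p_a(j)|<\gamma\},
\]
so that $|T_a|\le r$. Let $v^a\in\F_2^d$ have $v^a_j=1$ exactly when $p_a(j)>0$. For a small enough constant $\delta>0$, the polynomial $p_a-\delta$ is positive at the $j$ with $v^a_j=1$ and negative at the other $j\in[1:d]$. It changes sign at most $r$ times, so $v^a\in\set P$. Define $\phi(a)=(v^a,T_a,1)$.

Choose $\epsilon>0$ so that $|p_c(j)|<\gamma$ whenever $\|c\|<\epsilon$ and $j\in[1:d]$. Suppose that $\|a+b\|<\epsilon$ and $v^a_j=v^b_j$. Then $p_a(j)$ and $p_b(j)$ are both positive or both nonpositive, and
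\[
|p_a(j)|+|p_b(j)|=|p_{a+b}(j)|<\gamma .
\]
Therefore $j\in T_a\cap T_b$, which is \eqref{eq:conflict}.
\end{proof}

\subsection{Lower Bounds}
The lower bounds use only the following feature of a code.

\begin{definition}
A \emph{separating assignment} for a digraph associates a set $W(S)$ with every $S\subseteq V$, in such a way that $W(S)\subseteq W(S')$ for $S\subseteq S'$, and
\[
W(\{u\})\not\subseteq W(N(u))\quad\text{for all }u\in V.
\]
\end{definition}

Every valid code gives one, namely
\begin{equation}\label{eq:W}
W_\Phi(S)=\{\Phi(x): x_w=0\text{ for all }w\notin S\},
\end{equation}
because $\Phi(e_u)$ lies in $W_\Phi(\{u\})$ but not in $W_\Phi(N(u))$. The next lemma shows that a separating assignment for $B_{r,d}$ must have many levels.

\begin{lemma}\label{lem:chain}
Let $W$ be a separating assignment for $B_{r,d}$. Let $\ell$ be an integer-valued function on the sets $W(S)$ that is strictly increasing under proper inclusion. Suppose that $\alpha,\beta$ are integers with
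\[
\alpha\le\ell(W(S))\le\beta
\]
whenever $S$ is a nonempty subset of some $N(u)$. Then $\beta-\alpha\ge r/2$.
\end{lemma}
\begin{proof}
Take $\phi$ and $\epsilon$ from Lemma~\ref{lem:borsuk}. Put $m=2(\beta-\alpha)\ge0$ and $\eta=\epsilon/(2m+4)$. For $a\in\Sph^r$ and $i\in[0:m+1]$ define
\[
S_i(a)=\{\phi(b): b\in\Sph^r,\ \|b-a\|\le i\eta\}
\]
and $W_i(a)=W(S_i(a))$. Since $2i\eta<\epsilon$, every vertex of $S_i(a)$ conflicts with every vertex of $S_i(-a)$. With $u=\phi(a)$ we have $u\in S_i(a)$ and $S_i(-a)\subseteq N(u)$. As $W$ is separating,
\begin{equation}\label{eq:differ}
W_i(a)\ne W_i(-a).
\end{equation}
It also follows that the integer
\[
g_i(a)=\ell(W_i(a))+\ell(W_i(-a))-2\alpha
\]
lies in $[0:m]$. It is nondecreasing in $i$, and $g_i(-a)=g_i(a)$.

Let $i(a)$ be the least $i\in[0:m]$ with $g_{i+1}(a)\le i$. It exists because $g_{m+1}(a)\le m$, and $i(-a)=i(a)$. For $i=i(a)$ we have $g_i(a)\ge i$, trivially if $i=0$ and by minimality otherwise. Hence $g_i(a)=g_{i+1}(a)$. Since $\ell$ is strictly increasing, for $i=i(a)$ this gives
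\begin{equation}\label{eq:stable}
W_i(a)=W_{i+1}(a),\qquad W_i(-a)=W_{i+1}(-a).
\end{equation}

Fix any total order $\prec$ on the finitely many sets $W(S)$, and for $i\in[0:m]$ let
\[
D_i=\{a\in\Sph^r: i(a)=i,\ W_i(a)\prec W_i(-a)\}.
\]
By \eqref{eq:differ}, the sets $D_i$ and $-D_i$ together partition the sphere.

We claim that $D_i$ and $-D_i$ are at distance at least $\eta$. Suppose that $i(a)=i(b)=i$ and $\|a-b\|\le\eta$. Then $S_i(b)\subseteq S_{i+1}(a)$, so \eqref{eq:stable} gives $W_i(b)\subseteq W_i(a)$. Exchanging $a$ and $b$ shows that $W_i(b)=W_i(a)$, and in the same way $W_i(-b)=W_i(-a)$. So $a$ and $b$ are both in $D_i$ or both in $-D_i$, which proves the claim.

Now define $\psi:\Sph^r\to\R^{m+1}$ by
\[
\psi_i(a)=\min\{\eta,\dist(a,-D_i)\}-\min\{\eta,\dist(a,D_i)\},
\]
where the distance to the empty set is infinite. This map is continuous and satisfies $\psi(-a)=-\psi(a)$. By the claim, $\psi_i=\eta$ on $D_i$ and $\psi_i=-\eta$ on $-D_i$, so $\psi$ is nowhere zero. The Borsuk--Ulam theorem gives $m\ge r$.
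\end{proof}

A chain of subsets of a $K$-element set can have $K$ steps, whereas a chain of subgroups of a $K$-element group has at most $\log_2K$. This difference is the source of the exponential gap.

\begin{corollary}\label{cor:group}
If the sets of a separating assignment for $B_{r,d}$ are subgroups of a finite group $A$, then $|A|\ge2^{r/2+2}$.
\end{corollary}
\begin{proof}
For a subgroup $H$ let $\ell(H)$ be the number of prime factors of $|H|$, counted with multiplicity. By Lagrange's theorem, $\ell$ is strictly increasing. Let $w\in S\subseteq N(u)$. The group $W(S)$ is nontrivial, because it contains $W(\{w\})$, which is not contained in the subgroup $W(N(w))$. It is a proper subgroup of $A$, because it does not contain $W(\{u\})$. Lemma~\ref{lem:chain} with $\alpha=1$ and $\beta=\ell(A)-1$ gives $\log_2|A|\ge\ell(A)\ge r/2+2$.
\end{proof}

\begin{theorem}\label{thm:lower}
The following hold for valid codes for $B_{r,d}$.\\
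(i) A $(t,k)$-linear code over any field has $k\ge2t+r/2$.\\
(ii) A homomorphic code has size at least $2^{r/2+2}$.\\
(iii) An additive code has size at least $2^{r/2+2}$.
\end{theorem}
\begin{proof}
(i) The sets \eqref{eq:W} are subspaces of $\F^k$. By validity, $W_\Phi(\{u\})$ has dimension $t$ and meets $W_\Phi(N(u))$ only in zero. So Lemma~\ref{lem:chain} applies with $\ell=\dim$, $\alpha=t$ and $\beta=k-t$.

(ii) The sets \eqref{eq:W} are subgroups of the image of $\Phi$, so Corollary~\ref{cor:group} applies.

(iii) Here the sets \eqref{eq:W} need not be groups, and we use the twins. Suppose that $K=|\Phi|<2^{r/2+2}$. Subtracting constants, we may assume that $f_u(0)=0$ for all $u$. Then $f_u(1)=\Phi(e_u)$ takes at most $K$ values as $u$ varies. A twin class $C$ has $2^{r+4}>K^2$ vertices, so it contains a set $J_C$ of $K$ vertices on which $f_u(1)$ has a common value $a_C$.

The $0/1$ message vectors supported on $J_C$ have the codewords $0,a_C,2a_C,\ldots,Ka_C$. Two of these $K+1$ elements coincide. Hence $a_C$ has order at most $K$, and these codewords form the whole cyclic group generated by $a_C$.

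Let $W(S)$ be the subgroup generated by the elements $a_C$ for the classes $C$ that meet $S$. By additivity and the previous paragraph, every element of $W(S)$ is the codeword of a message vector supported on those classes. In particular $|W(V)|\le K$.

Let $u$ lie in the class $C$, and choose $u'\in J_C$. The set $N(u')=N(u)$ is a union of classes, so $W(N(u))\subseteq W_\Phi(N(u'))$. Validity at $u'$ shows that $a_C=\Phi(e_{u'})$ is not in $W(N(u))$. Thus $W$ is separating. Corollary~\ref{cor:group} with $A=W(V)$ gives $K\ge2^{r/2+2}$, a contradiction.
\end{proof}

The case $t=1$ of part (i) also follows from Lemma~\ref{lem:borsuk} and \cite[Corollary~3]{AM}.

\subsection{Nonlinear Codes}
For one-bit messages $x\in\F_2^V$, define the \emph{parity} and the \emph{sketch} by
\[
s(x)=\sum_{u\in V}x_u\in\F_2,\qquad z(x)=\sum_{u\in V}x_u\,v(u)\in\F_2^d .
\]
For $z,h\in\F_2^d$, let
\[
c(z,h)=\sum_{j=1}^d(-1)^{z_j+h_j}.
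\]
We call $h$ \emph{good for} $z$ if $|c(z,h)|>r$.

\begin{lemma}\label{lem:sketch}
Let $x,x'\in\F_2^V$ be confusable at some vertex of $B_{r,d}$, and let $s(x)=s(x')$. If $h$ is good for both $z(x)$ and $z(x')$, then $c(z(x),h)$ and $c(z(x'),h)$ have opposite signs.
\end{lemma}
\begin{proof}
Let $x,x'$ be confusable at $u$, and put $y=x+x'$. Then $y_u=1$, and $y$ vanishes outside $\{u\}\cup N(u)$. Since $s(y)=0$, we have $\sum_{w\in N(u)}y_w=1$.

Let $j\notin T(u)$. By \eqref{eq:conflict}, every $w\in N(u)$ has $v(w)_j=v(u)_j+1$. Therefore
\[
z(y)_j=v(u)_j+\big(v(u)_j+1\big)\sum_{w\in N(u)}y_w=1 .
\]
So $z(x)$ and $z(x')$ differ in every position outside $T(u)$, and
\[
|c(z(x),h)+c(z(x'),h)|\le2|T(u)|\le2r .
\]
This is impossible if both terms exceed $r$ or both are less than $-r$.
\end{proof}

To obtain a valid code, the transmitter finds a good $h$ and announces it. For $t$-bit messages, we view a message vector as $t$ vectors $x^1,\ldots,x^t\in\F_2^V$ and use one $h$ for all of them.

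\begin{framed}
\begin{construction}[Code for $t$-bit messages]\label{cons:code}
Let $\set H\subseteq\F_2^d$ be a set that contains, for any $t$ words of $\F_2^d$, an element that is good for all of them. The transmitter takes the first $h\in\set H$, in a fixed order, that is good for $z(x^1),\ldots,z(x^t)$. It broadcasts $h$ and, for each $i\in[1:t]$, the bit $s(x^i)$ and the sign of $c(z(x^i),h)$.
\end{construction}
\end{framed}

\begin{theorem}\label{thm:upper}
The graph $B_{r,d}$ has the following valid codes.\\
(i) If $d$ is a power of $2$ and $d>r^2$, a code of size at most $4d$ over $\F_2$.\\
(ii) If $d\ge4t^2(r+1)^2$, a code of size at most $4^t(dt+1)$ over $\F_2^t$.
\end{theorem}
\begin{proof}
The code of Construction~\ref{cons:code} has size at most $4^t|\set H|$. If two message vectors are confusable, then so are their $i$th components for some $i$. If they also have the same $h$ and the same $i$th parity, then their $i$th signs differ by Lemma~\ref{lem:sketch}. So the code is valid, and it remains to find $\set H$.

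(i) Let $\set H$ consist of the $d$ rows of the Sylvester--Hadamard matrix, with $1$ and $-1$ written as $0$ and $1$. By orthogonality of the rows,
\[
\sum_{h\in\set H}c(z,h)^2=d^2\quad\text{for every }z\in\F_2^d .
\]
Hence some $h\in\set H$ has $|c(z,h)|\ge\sqrt d>r$.

(ii) Fix $z$ and choose $h\in\F_2^d$ uniformly. Then $c(z,h)$ is a sum of $d$ independent signs. It can take at most $r+1$ values in $[-r,r]$, and each has probability at most $2^{-d}\binom{d}{\lfloor d/2\rfloor}\le1/\sqrt d$. Thus
\begin{equation}\label{eq:anti}
\Pr\big[|c(z,h)|\le r\big]\le\frac{r+1}{\sqrt d}.
\end{equation}
The right side is at most $1/(2t)$, so $h$ is good for $t$ given words with probability at least $1/2$. Choose $dt+1$ words $h$ independently. There are $2^{dt}$ tuples of $t$ words, and for each of them all the choices fail with probability at most $2^{-dt-1}$. Hence a suitable $\set H$ with at most $dt+1$ elements exists.
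\end{proof}

In part (i), the word $h$ and the sign together name a codeword of the first-order Reed--Muller code at distance less than $(d-r)/2$ from the sketch.

\subsection{The Gap between Nonlinear and Additive Codes}
We begin with one-bit messages.

\begin{theorem}\label{thm:binary}
Let $k\ge3$ be an integer, let $d=2^{k-2}$, and let $r$ be the largest integer less than $\sqrt d$. The undirected graph $G=B_{r,d}$ satisfies
\[
\ind_{\F_2}(G)\le k .
\]
Every valid scalar linear code for $G$, over any field, has more than $2^{k/2-2}$ symbols. Every valid additive or homomorphic code for $G$ has length more than $2^{k/2-2}$ bits.
\end{theorem}
\begin{proof}
We have $1\le r<d$ and $r^2<d$, so Theorem~\ref{thm:upper}(i) gives a code of size at most $4d=2^k$. Since $r\ge\sqrt d-1$, we have $r/2+2>2^{k/2-2}$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\begin{example}
For $k=22$ we have $d=2^{20}$ and $r=1023$. Then $22$ bits serve all receivers without error. A scalar linear code over any field needs at least $514$ transmissions, and an additive code needs more than $513$ bits.
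\end{example}

For the graphs of Theorem~\ref{thm:binary}, Lemma~\ref{lem:basic} and Theorems~\ref{thm:chrom} and~\ref{thm:lower} give
\[
r/2+2\le\lind_q(G)\le\chi(\compl G)\le2r+2
\]
for every $q$, while $k=2\log_2r+O(1)$. So scalar linear coding gains less than a factor $4$ over clique cover, and nonlinear coding comes within a constant factor of the bound $\log_2\chi(\compl G)$. The number of vertices is $n=2^{O(r\log r)}$ and is at least $2^r$, which gives the estimates in terms of $n$ stated in Section~\ref{sec:intro}. Together with Theorem~\ref{thm:chrom}, we obtain the following.

\begin{corollary}\label{cor:L}
For an integer $k\ge3$, let $L(k)$ be the supremum, over all digraphs $G$ with $\ind_{\F_2}(G)\le k$, of the least length in bits of a valid additive code for $G$ with one-bit messages. Then
\[
2^{k/2-2}<L(k)\le2^k-1 .
\]
\end{corollary}

Over large alphabets, the gap appears as soon as the rate exceeds $2$.

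\begin{theorem}\label{thm:large}
Let $k>2$ be real, let $\set X$ be an alphabet of size $q\ge2$, and put
\[
t=\lceil\log_2q\rceil,\qquad R=\frac{q^{k/2-1}}{5\,t^{3/2}} .
\]
If $R\ge2$, then there is an undirected graph $G$ with $\ind_{\set X}(G)\le k$ on which every valid scalar linear code, over any field, has more than $R/2$ symbols, and every valid additive or homomorphic code has length more than $R/2$ bits.
\end{theorem}
\begin{proof}
Take $G=B_{r,d}$ with $r=\lfloor R\rfloor-1$ and $d=4t^2(r+1)^2$. Embed $\set X$ in $\F_2^t$. Theorem~\ref{thm:upper}(ii) gives a valid code of size at most
\[
4^t(dt+1)\le4q^2\cdot5t^3R^2<q^k .
\]
Since $r/2+2>R/2$, the lower bounds follow from Theorem~\ref{thm:lower}.
\end{proof}

For fixed $k$, a length of $R/2$ bits is $q^{k/2-1-o(1)}$ symbols of $\set X$. In particular, three nonlinear transmissions can replace $q^{1/2-o(1)}$ additive ones. Two transmissions cannot do this. The following lemma is a fixed-alphabet form of the known description of instances of rate $2$ \cite{BKL-LP,MCJ}.

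\begin{lemma}\label{lem:two}
Let $q$ be a prime power. If a digraph $G$ satisfies $\ind_{\F_q}(G)\le2$, then $\lind_q(G)\le3$.
\end{lemma}
\begin{proof}
Let $\Phi$ be valid with $|\Phi|\le q^2$, and write $W=W_\Phi$. Each set $W(\{w\})$ has $q$ elements. Suppose that $N(u)\ne\emptyset$, and set the side information of $u$ to zero. For each of the $q$ values of $x_u$, varying the messages in $N(u)$ produces at least $q$ codewords. These $q$ sets of codewords are disjoint, so each has exactly $q$ elements. It follows that $W(\{w\})=W(N(u))$ for all $w\in N(u)$, and that this set meets $W(\{u\})$ only in $\Phi(0)$.

Identify the codewords with distinct elements of $\F_{q^2}$. Let $\lambda_w$ be the first element of $W(\{w\})\setminus\{\Phi(0)\}$ in a fixed order. Then $\lambda_w$ is constant on $N(u)$ and different from $\lambda_u$. Broadcast $\sum_wx_w\in\F_q$ and $\sum_w\lambda_wx_w\in\F_{q^2}$, which amounts to three $\F_q$-linear symbols. Receiver $u$ obtains two independent equations for $x_u$ and $\sum_{w\in N(u)}x_w$. If $N(u)=\emptyset$, the first symbol suffices.
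\end{proof}

The bound of Theorem~\ref{thm:chrom} depends on decoding without error. Once errors are allowed, the gap is unbounded.

\begin{theorem}\label{thm:error}
For every $\delta>0$ and every $L$, there is an undirected graph with the following properties.\\
(i) For independent uniform one-bit messages, there is a deterministic code of two bits with which all receivers decode correctly with probability at least $1-\delta$.\\
(ii) For independent uniform messages, every homomorphic code in which each receiver errs with probability less than $1/2$ has length at least $L$ bits. If the code is scalar linear over a finite field, it has at least $L$ symbols.
\end{theorem}
\begin{proof}
Take $B_{r,d}$ with $r\ge\max\{1,2L\}$, $d>r$ and $(r+1)/\sqrt d\le\delta$.

(i) Broadcast $s(x)$ and one bit saying whether $c(z(x),0)>0$. By Lemma~\ref{lem:sketch}, this separates all confusable pairs among the $x$ for which the word $0$ is good for $z(x)$. So there are decoders that are all correct on those $x$. The set $\set P$ contains the words $0\cdots01\cdots1$, which span $\F_2^d$. Hence $z(x)$ is uniform on $\F_2^d$, and as in \eqref{eq:anti} the remaining $x$ have probability at most $(r+1)/\sqrt d$.

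(ii) Suppose that a homomorphic code $\Phi$ is not valid at $u$. Then its kernel contains an element $y$ that is supported on $\{u\}\cup N(u)$ and has $y_u$ different from the identity. Receiver $u$ sees the same data for $x$ and for the product $xy$, but wants different values. Since $x\mapsto xy$ is a bijection, it errs with probability at least $1/2$. So the code in the statement is valid, and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Conclusion}\label{sec:concl}
For a fixed message size, we have shown that general zero-error index codes can be exponentially shorter than all additive codes, already for undirected graphs. By Theorem~\ref{thm:chrom}, no larger order of gap is possible. Our examples also show that the chromatic lower bound studied in \cite{EJ-Linear} can be attained by nonlinear codes, up to a constant factor, on graphs where scalar linear coding is hardly better than clique cover.

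We have not determined the constant in the exponent. Corollary~\ref{cor:L} places $(\log_2L(k))/k$ between $1/2-o(1)$ and $1$. We also do not know whether an exponential gap against all additive codes can occur on graphs whose size is polynomial in the additive length.

\begin{thebibliography}{99}

\bibitem{EJ-Linear}
J.~B. Ebrahimi and M.~Jafari Siavoshani, ``Linear index coding via graph homomorphism,'' arXiv:1410.1371, 2014.

\bibitem{LS}
E.~Lubetzky and U.~Stav, ``Nonlinear index coding outperforming the linear optimum,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~8, pp. 3544--3551, 2009.

\bibitem{BK}
Y.~Birk and T.~Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998, pp. 1257--1264.

\bibitem{BBJK}
Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, pp. 1479--1494, 2011.

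\bibitem{EJ-ITW}
J.~B. Ebrahimi and M.~Jafari Siavoshani, ``On index coding and graph homomorphism,'' in \emph{IEEE Information Theory Workshop}, 2014, arXiv:1408.7019.

\bibitem{LangSpr}
M.~Langberg and A.~Sprintson, ``On the hardness of approximating the network coding capacity,'' in \emph{IEEE Int. Symp. Inf. Theory}, 2008, pp. 315--319.

\bibitem{AHLSW}
N.~Alon, A.~Hassidim, E.~Lubetzky, U.~Stav, and A.~Weinstein, ``Broadcasting with side information,'' in \emph{Proc. IEEE FOCS}, 2008, pp. 823--832.

\bibitem{DFZ}
R.~Dougherty, C.~Freiling, and K.~Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~8, pp. 2745--2759, 2005.

\bibitem{ESG}
S.~El~Rouayheb, A.~Sprintson, and C.~Georghiades, ``On the index coding problem and its relation to network coding and matroid theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~7, pp. 3187--3195, 2010.

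\bibitem{BKL-Lex}
A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. IEEE FOCS}, 2011, arXiv:1108.2489.

\bibitem{Kriz}
I.~K\v{r}\'{\i}\v{z}, ``Large independent sets in shift-invariant graphs,'' \emph{Graphs Combin.}, vol.~3, pp. 145--158, 1987.

\bibitem{Ruzsa}
I.~Z. Ruzsa, ``Arithmetic progressions in sumsets,'' \emph{Acta Arith.}, vol.~60, pp. 191--202, 1991.

\bibitem{BCK}
J.~Balogh, D.~Cherkashin, and S.~Kiselev, ``Coloring general Kneser graphs and hypergraphs via high-discrepancy hypergraphs,'' \emph{European J. Combin.}, vol.~79, pp. 228--236, 2019.

\bibitem{Haviv}
I.~Haviv, ``Topological bounds on the dimension of orthogonal representations of graphs,'' \emph{European J. Combin.}, vol.~81, pp. 84--97, 2019.

\bibitem{AM}
M.~Alishahi and F.~Meunier, ``Topological bounds for graph representations over any field,'' arXiv:1909.06823, 2019.

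\bibitem{Mat}
J.~Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.

\bibitem{BKL-LP}
A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Index coding via linear programming,'' arXiv:1004.1379, 2010.

\bibitem{MCJ}
H.~Maleki, V.~R. Cadambe, and S.~A. Jafar, ``Index coding -- an interference alignment perspective,'' arXiv:1205.1483, 2012.

\end{thebibliography}
\end{document}
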